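# Exact Correlated Equilibria of Three-Player Binary Games Can Require Denominators $2^{\Theta(n^2\log n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Playing an equilibrium exactly means sampling from a prescribed distribution. Orzech and Rinard measure the complexity of such a distribution by its least common denominator. In two-player $n\times n$ games with payoffs in $\{0,1\}$, the worst-case requirement is $2^{\Theta(n\log n)}$, with or without a mediator. We show that a third player with only two actions raises the requirement for correlated equilibria to $2^{\Theta(n^2\log n)}$. For every large $n$ there is an $n\times n\times2$ game with payoffs in $\{0,1\}$ in which every correlated equilibrium has complexity at least $n^{(1/2-o(1))n^2}$. Complexity $n^{(1+o(1))n^2}$ suffices in all such games. Our game has a unique Nash equilibrium, in which one player's strategy already meets the lower bound and the other two have complexity at most $n^{n/2}$. Given this bound on the other two, the constant $1/2$ is optimal. For $k$ players with $n$ actions and payoffs in $\{0,1\}$, the worst-case requirement is $2^{\Theta(kn^2\log n)}$ when $3\le k\le n^{O(1)}$. For coarse correlated equilibria it is $2^{\Theta(kn\log(kn))}$.

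## 1 Introduction

Every finite game has a correlated equilibrium (CE): a distribution over action profiles from which a mediator can draw private recommendations that no player wants to disobey [Aum74, HS89]. CEs are defined by linear inequalities, so a game with rational payoffs always has a rational CE. This says little about how large its denominators must be.

Orzech and Rinard [OR23] studied this question for Nash equilibria (NEs) of two-player $n\times n$ games. For payoffs in $\{0,1\}$ they proved an upper bound of $2^{O(n\log n)}$. They also constructed games in which one player needs denominator $2^{\Omega(n)}$ and the other needs only $n$. Their upper bound is tight up to the constant in the exponent, by work of Hansen, Ibsen-Jensen, Podolskii and Tsigaridas [HIPT12].

We determine how much further the requirement and the asymmetry can grow when there are more players. A three-player game with payoffs in $\{0,1\}$ may have no rational NE [BM19], so CEs are the natural setting in which the measure stays finite. A lower bound is also more demanding there, because it must hold for every correlation that the mediator might use.

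### 1.1 Model and motivation

We use the measure of [OR23].

**Definition 1.** The *complexity* $C(\sigma)$ of a finite distribution $\sigma$ is the least positive integer $q$ such that $q\sigma$ is an integer vector. If there is no such $q$, then $C(\sigma)=\infty$.

Thus $C(\sigma)$ is the number of faces of the smallest fair die that samples $\sigma$ in one roll. It also governs the space used by exact samplers that store the numerators $C(\sigma)\sigma$ in binary [OR23]. We apply the measure to the mediator, both for CEs and for coarse correlated equilibria (CCEs).

**Definition 2.** For a game $\Gamma$, let $C_{\rm CE}(\Gamma)$ be the least complexity of a CE of $\Gamma$. Let $C_{\rm CCE}(\Gamma)$ be the least complexity of a CCE.

A mediator limited to complexity below $C_{\rm CE}(\Gamma)$ cannot implement any CE. A game is *binary* if all its payoffs lie in $\{0,1\}$. Logarithms are to base 2.

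### 1.2 Our results

We first record upper bounds, which follow from standard linear programming arguments.

**Theorem 1.** *Let $\Gamma$ be a binary game with $k\ge2$ players and at most $n\ge2$ actions per player.*

1. *$C_{\rm CE}(\Gamma)\le(kn)^{kn^2/2}$ and $C_{\rm CCE}(\Gamma)\le(kn+1)^{(kn+1)/2}$.*
2. *If $k=2$, then $C_{\rm CE}(\Gamma)\le n^n$.*
3. *If $\Gamma$ is $n\times n\times2$, then $C_{\rm CE}(\Gamma)\le(2n)^{n^2}$.*
4. *If $\Gamma$ is $n\times n\times2$ and has a NE $(x,y,z)$ with $y,z$ rational, then it has a NE $(x',y,z)$ with $C(x')\le n^{n/2}\,C(y)\,C(z)^{n-1}$.*

The exponent $n^2$ comes from counting incentive constraints. Two-player games also have $\Theta(n^2)$ constraints, and by Item 2 the count overestimates their exponent by a factor of order $n$. Our main result is that the count gives the right order as soon as there is a third player.

**Theorem 2.** *For every sufficiently large $n$ there is a binary $n\times n\times2$ game $\Gamma_n$ with a unique NE $(x,y,z)$, which is rational, such that*

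1. *in every CE of $\Gamma_n$, the marginal distribution of player 1 is $x$;*
2. *$C(x)\ge n^{n^2/2}\,2^{-O(n^2)}$, while $C(y),C(z)\le n^{n/2}$.*

*In particular, $C_{\rm CE}(\Gamma_n)\ge n^{(1/2-o(1))n^2}$.*

This asymmetry is extremal. If a binary $n\times n\times2$ game has a unique NE and $C(y),C(z)\le n^{n/2}$, then Item 4 of Theorem 1 gives $C(x)\le n^{n(n+1)/2}$.

The theorem also settles the order of the storage requirement. The game $\Gamma_n$ is described by $6n^2$ bits, but the numerators of any rational CE occupy $\Omega(n^4\log n)$ bits. No binary $n\times n\times2$ game requires a larger order (Corollary 1).

The construction starts with a binary matrix $G$, a distinguished column $*$, and a map $\tau$ from rows to rows. In the game $\Gamma(G,\tau)$, player 1 picks a row $a$, player 2 picks a column $b\ne *$, and player 3 picks a bit $c$. The payoffs are

$$
\begin{array}{c|ccc}
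 & u_1 & u_2 & u_3\\\hline
c=0 & G_{a,b} & 1-G_{a,b} & 1-G_{\tau(a),b}\\
c=1 & G_{a,*} & 1-G_{\tau(a),b} & 1-G_{a,*}
\end{array}\tag{1}
$$

Let $t$ be the optimal probability of column $*$ in the zero-sum game $G$. For suitable $G$ and $\tau$, we show that every incentive constraint holds with equality in every CE. This forces the mediator to choose $c=1$ with probability exactly $t$ after each recommendation to player 1. The constraints of players 2 and 3 then impose a recurrence along $\tau$ with multiplier $-t/(1-t)$. We arrange for this multiplier to have denominator about $n^{n/2}$ and to be applied about $n$ times.

**Example 1.** Take the following matrix from [OR23, Example 1]:

$$
G=\begin{pmatrix}
0&1&1&0&0&0&0&0\\
0&0&1&1&0&0&0&0\\
0&1&0&1&1&0&0&0\\
0&0&1&0&1&1&0&0\\
0&0&0&1&0&1&1&0\\
0&0&0&0&1&0&1&1\\
0&0&0&0&0&1&0&1\\
1&0&0&0&0&0&0&0
\end{pmatrix}.
$$

Its optimal row and column strategies are $\frac1{34}(6,2,3,1,4,5,4,9)$ and $\frac1{34}(9,4,5,4,1,3,2,6)$. Let $*$ be the fifth column, and let $\tau$ send $4\to1\to2\to3\to5\to6\to7\to8\to8$. By Lemma 6 below, player 1's marginal in every CE of the $8\times7\times2$ game $\Gamma(G,\tau)$ satisfies

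$$33x_4=1,\quad 33x_1+x_4=6,\quad 33x_2+x_1=2,\quad\dots,\quad 33x_7+x_6=4.$$

Hence $C(x)=33^7=42{,}618{,}442{,}977$. The other two NE strategies have complexities 33 and 34.

Next, we show that the requirements of many players can multiply.

**Theorem 3.** *For every sufficiently large $n$ and every $3\le k\le2^{n^{1/4}}$, there is a binary game $\Gamma$ with $k$ players and at most $n$ actions per player such that $C_{\rm CE}(\Gamma)\ge2^{\Omega(kn^2\log n)}$.*

This matches Theorem 1, up to the constant in the exponent, when $k\le n^{O(1)}$. For CCEs we obtain a matching bound with no relation between $k$ and $n$.

**Theorem 4.** *For all $k,n\ge2$ with $kn$ sufficiently large, there is a binary game $\Gamma$ with $k$ players and at most $n$ actions per player such that $C_{\rm CCE}(\Gamma)\ge2^{\Omega(kn\log(kn))}$.*

The resulting worst-case values for binary games are as follows. The first row was already known.

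| Games | $\log C_{\rm CCE}$ | $\log C_{\rm CE}$ |
|---|---|---|
| $n\times n$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| $n\times n\times2$ | $\Theta(n\log n)$ | $\Theta(n^2\log n)$ |
| $3\le k\le n^{O(1)}$ players, $n$ actions | $\Theta(kn\log n)$ | $\Theta(kn^2\log n)$ |
| $k$ players, two actions | $\Theta(k\log k)$ | $\Theta(k\log k)$ |

We do not determine the leading constant for CEs in the second row, which lies between $1/2$ and $1$. We also leave open the order of $\log C_{\rm CE}$ when $n$ grows and $k$ is superpolynomial in $n$.

**Relationship with approximate and implicit play.** As in [OR23], the bounds concern exact equilibria, and the storage bound concerns explicitly stored numerators. They do not rule out simple approximate equilibria, or samplers that work from an implicit description such as the game itself.

### 1.3 Organization

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 supplies the matrices that we need, with proofs in Appendix A. Section 5 proves Theorems 2 and 3, deferring one arithmetic lemma to Appendix C. Theorem 1 is proved in Appendix B and Theorem 4 in Appendix D.

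## 2 Related Work

### 2.1 Denominators in Two-Player Games

Hansen et al. [HIPT12] use the ill-conditioned matrices of Alon and Vũ [AV97] to build binary constant-sum games whose optimal strategies need a probability as small as $n^{-\Omega(n)}$. For $n$ a power of two they reach $n^{-n/2}2^{O(n)}$. The marginals of a CE of a two-player constant-sum game are optimal strategies [For90], so these games have $C_{\rm CE}\ge2^{\Omega(n\log n)}$. This is the strongest earlier lower bound that we know for a fixed number of players.

Our Lemma 3 uses the sign-switching argument of [HIPT12]. The blocks indexed by primes in Section 5.3 are adapted from [OR23].

### 2.2 The Size of Correlated Equilibria

Germano and Lugosi [GL07] show that some CE has support of size $O(kn^2)$. Jiang and Leyton-Brown [JL10] compute such a CE, with rational entries of polynomial length, in polynomial time. Theorem 1 rests on the same vertex argument.

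The lower bounds that we know in this line of work concern supports. Babichenko, Barman and Peretz [BBP13] give examples for exact CEs, and Soleymani, Jaillet, Farina and Rafiey [SJFR26] prove tight bounds for approximate CEs of two-player games. Support bounds yield only polynomial lower bounds on $C_{\rm CE}$.

We prove that constraints are tight by exhibiting a dual vector, in the sense of Hart and Schmeidler [HS89] and Myerson [Mye97]. Viossat [Via] studies games with tight incentive constraints as a generalization of zero-sum games. Our contribution is the game (1), in which tightness enforces repeated multiplication.

### 2.3 Nash Equilibria with More Than Two Players

NEs of three-player games can simulate arithmetic circuits [EY10]. With more players, a unique NE can have probabilities that are not expressible by radicals, or that have very large algebraic degree [OR25, OR26]. These constructions rely on independent randomization and do not give lower bounds for CEs.

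## 3 Problem Setup

**Games and equilibria.** Player $i$ has an action set $S_i$ and a payoff function $u_i$ on $S=\prod_iS_i$. For $s\in S$ and $a'\in S_i$, put $D_i(s,a')=u_i(s)-u_i(a',s_{-i})$. A distribution $\mu$ on $S$ is a CE if

$$\sum_{s:\,s_i=a}\mu(s)D_i(s,a')\ge0\qquad\text{for all $i$ and all distinct }a,a'\in S_i.\tag{2}$$

It is a CCE if $\sum_s\mu(s)D_i(s,a')\ge0$ for all $i$ and $a'$. Every CE is a CCE. The NEs are the CEs that are product distributions, and one always exists [Nas51]. If $\mu$ is rational, the probability of every event is an integer multiple of $1/C(\mu)$. In particular, the complexity of a marginal divides $C(\mu)$.

**Completely mixed matrices.** We write $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, and $\oplus$ for the block-diagonal sum. A square binary matrix $G$ is *completely mixed* if it is nonsingular and all entries of $G^{-1}\mathbf 1$ and $\mathbf 1^TG^{-1}$ are positive. For such a matrix put

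$$W(G)=\mathbf 1^TG^{-1}\mathbf 1,\qquad v=1/W(G),\qquad\rho^T=v\mathbf 1^TG^{-1},\qquad\eta=vG^{-1}\mathbf 1.$$

Then $\rho$ and $\eta$ are distributions with full support, and

$$\rho^TG=v\mathbf 1^T,\qquad G\eta=v\mathbf 1.\tag{3}$$

So they are optimal strategies of the zero-sum game $G$, and $v$ is its value. By nonsingularity, every $w$ for which $Gw$ is a constant vector is a multiple of $\eta$. The same holds on the left for $\rho$. A block-diagonal sum of completely mixed matrices is completely mixed, and $W$ is additive over the blocks.

**Arithmetic.** For a prime $p$, we write $\nu_p$ for the $p$-adic valuation on $\mathbb Q$. The numerator and denominator of a single rational number are taken in lowest terms.

## 4 Basic Properties

The four lemmas of this section are proved in Appendix A. The first two are standard consequences of Cramer's rule.

**Lemma 1.** *Let $M$ be an integer matrix such that some distribution $\sigma$ satisfies $M\sigma\ge0$. Then some such distribution has $C(\sigma)\le|\det M'|$, where $M'$ is a nonsingular square matrix formed by the row $\mathbf 1^T$ and some rows of $M$, restricted to the columns in the support of $\sigma$.*

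**Lemma 2.** *A completely mixed matrix of order $m$ has $C(\rho),C(\eta)\le m^{m/2}$.*

Our lower bounds use the following published result.

**Theorem** (Alon and Vũ [AV97]; see also [HIPT12, Theorem 16]). *For every $n$ there is a nonsingular matrix in $\{-1,1\}^{n\times n}$ whose inverse has an entry of absolute value at least $n^{n/2}2^{-(2+o(1))n}$.*

We derive two kinds of completely mixed matrices from it.

**Lemma 3.** *For every sufficiently large $n$ there is a completely mixed matrix of order at most $n$ with value $\frac12-\varepsilon$, where $0<\varepsilon\le n^{-n/2}2^{O(n)}$.*

**Lemma 4.** *For every sufficiently large $n$ there is a completely mixed matrix $G$ of order $m\le n$, with a column $*$, such that $t=\eta_*$ satisfies $t\le n^{-n/2}2^{O(n)}$ and at least $n-O(n/\log n)$ rows $a$ have $\rho_a>t$.*

## 5 Worst-Case Bounds

We first analyze the CEs of the game (1). We then choose $G$ and $\tau$ in two ways, one for Theorem 2 and one for Theorem 3.

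### 5.1 The Three-Player Game

Let $G$ be completely mixed, and let $*$ be a column with $t=\eta_*<\frac12$. Call $\tau$ *admissible* if $\rho_{\tau(a)}>t$ whenever $\tau(a)\ne a$. Define mixed strategies of players 2 and 3 by

$$y_b=\frac{\eta_b}{1-t}\quad(b\ne *),\qquad (z_0,z_1)=(1-t,t).$$

For a profile $s=(a,b,c)$, put $(\hat a,\hat b)=(a,b)$ if $c=0$ and $(\hat a,\hat b)=(\tau(a),*)$ if $c=1$. Then $u_1=G_{a,\hat b}$ and $u_2=1-G_{\hat a,b}$.

**Lemma 5.** *If $\tau$ is admissible, then every CE of $\Gamma(G,\tau)$ satisfies all the constraints (2) with equality.*

*Proof.* Give the deviations of the three players the weights

$$\alpha_1(a,a')=\rho_{a'}-t\cdot[a'=\tau(a)],\qquad\alpha_2(b,b')=\eta_{b'},\qquad\alpha_3(c,c')=z_{c'},$$

where $[\cdot]$ is the indicator. Each weight is positive when its two arguments differ. For $\alpha_1$ this is admissibility.

Let $R_i(s)=\sum_{s_i'\in S_i}\alpha_i(s_i,s_i')D_i(s,s_i')$. The terms with $s_i'=s_i$ vanish. By (1) and (3),

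$$
\begin{aligned}
R_1(s)&=(1-t)G_{a,\hat b}+tG_{\tau(a),\hat b}-v,\\
R_2(s)&=v-tG_{\hat a,*}-(1-t)G_{\hat a,b},\\
R_3(s)&=(t-c)\,(G_{a,*}-G_{\tau(a),b}).
\end{aligned}
$$

If $c=0$, then $R_1+R_2=t(G_{\tau(a),b}-G_{a,*})$. If $c=1$, then $R_1+R_2=(1-t)(G_{a,*}-G_{\tau(a),b})$. So $R_1+R_2+R_3=0$ at every profile.

Under a CE, the expectation of $R_1+R_2+R_3$ is a combination of all the left-hand sides of (2), with positive coefficients. These left-hand sides are nonnegative, so each of them is zero. ∎

For a vector $x$ indexed by rows, define $x^\tau$ by $x^\tau_a=\sum_{a':\tau(a')=a}x_{a'}$.

**Lemma 6.** *Let $\tau$ be admissible. The system*

$$(1-t)x+tx^\tau=\rho\tag{4}$$

*has a unique solution $x$, and it is a rational distribution. In every CE $\mu$ of $\Gamma(G,\tau)$, player 1's marginal is $x$ and $\mu(a,b,0)=x_a\eta_b$. The unique NE is $(x,y,z)$.*

*Proof.* Every vector $w$ has $\|w^\tau\|_1\le\|w\|_1$. Since $t<\frac12$, the map $w\mapsto(1-t)w+tw^\tau$ is injective. So (4) has a unique solution, and it is rational.

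Let $\mu$ be a CE, and now let $x$ denote its marginal on player 1. We show that $x$ solves (4), using Lemma 5 for each player in turn.

*Player 1.* Fix a row $a$. For each column $j$, including $*$, let $w_j=\Pr_\mu[s_1=a,\ \hat b=j]$. The equalities for recommendation $a$ say that $(Gw)_{a'}=(Gw)_a$ for all $a'$. So $w$ is a multiple of $\eta$. Its entries sum to $x_a$, which gives $w=x_a\eta$. That is,

$$\Pr_\mu[s_1=a,\ c=1]=tx_a,\qquad\mu(a,b,0)=x_a\eta_b.\tag{5}$$

Consequently the distribution of $\hat a$ is $\hat x=(1-t)x+tx^\tau$.

*Player 2.* Sum her equalities over all recommendations. The result says that every fixed column $b'\ne *$ gives her the same expected payoff. So there is a number $\lambda$ with $(\hat x^TG)_{b'}=\lambda$ for all $b'\ne *$.

*Player 3.* By (5) and (3), the equality for recommendation $c=0$ reads

$$0=\sum_a x_a\sum_{b\ne *}\eta_b\,(G_{a,*}-G_{\tau(a),b})=\sum_ax_a\big((1-t)G_{a,*}+tG_{\tau(a),*}-v\big)=(\hat x^TG)_*-v.$$

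Now $v=\hat x^TG\eta=tv+(1-t)\lambda$, so $\lambda=v$. Hence $\hat x^TG=v\mathbf 1^T$ and $\hat x=\rho$. This is (4).

Finally, a NE exists and is a CE, so the solution of (4) is a distribution. The only product distribution that has first marginal $x$ and satisfies (5) is $(x,y,z)$. ∎

### 5.2 $n^{(1/2-o(1))n^2}$ Lower Bound

Along a path of $\tau$, equation (4) is a first-order recurrence. Its inhomogeneous terms could cancel the powers of the denominator that we want to accumulate. We therefore compare several ways of starting the path, and show that each prime can suffer a large cancellation in at most one of them.

**Lemma 7.** *For the matrix and column of Lemma 4, there is an admissible $\tau$ such that the solution of (4) has $C(x)\ge n^{n^2/2}2^{-O(n^2)}$.*

*Proof.* Write $\theta=t/(1-t)=P/Q$ in lowest terms. Then $1/(1-t)=(P+Q)/Q$. Also $Q\ge1/t-1$, so $\log Q\ge\frac n2\log n-O(n)$.

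Let $K=\lceil\log n\rceil$. Label the rows with $\rho_a>t$ as

$$e_1,\dots,e_K,\ a_0,a_1,\dots,a_{L+1},$$

so that $L\ge n-O(n/\log n)$. For $\kappa\in\{0,\dots,K\}$, let $\tau_\kappa$ send $e_1,\dots,e_\kappa$ to $a_0$, send $a_l$ to $a_{l+1}$ for $0\le l\le L$, and fix all other rows. Each $\tau_\kappa$ is admissible. For this map, (4) gives

$$
\begin{aligned}
x_{e_j}&=\frac{\rho_{e_j}}{1-t}&&(1\le j\le\kappa),\\
x_{a_0}&=\frac{\rho_{a_0}}{1-t}-\theta\sum_{j\le\kappa}x_{e_j},\\
x_{a_l}&=\frac{\rho_{a_l}}{1-t}-\theta x_{a_{l-1}}&&(1\le l\le L).
\end{aligned}
$$

Let $\xi_\kappa$ be the resulting value of $x_{a_L}$, and let $q_\kappa$ be its denominator. For $\kappa'<\kappa$,

$$\xi_\kappa-\xi_{\kappa'}=\frac{(-\theta)^{L+1}}{1-t}\sum_{\kappa'<j\le\kappa}\rho_{e_j}=\pm\frac{P^{L+1}(P+Q)}{Q^{L+2}}\cdot\frac{r_{\kappa'\kappa}}{C(\rho)},\tag{6}$$

where $r_{\kappa'\kappa}$ is an integer between 1 and $C(\rho)$. Let $\Pi=\prod_{\kappa'<\kappa}r_{\kappa'\kappa}$. By Lemma 2, $\log\Pi=O(K^2n\log n)$.

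Let $p$ be a prime dividing $Q$, and put $\beta_p=(L+2)\nu_p(Q)-\nu_p(\Pi)$. Since $p$ divides neither $P$ nor $P+Q$, equation (6) gives $\nu_p(\xi_\kappa-\xi_{\kappa'})\le-\beta_p$. Therefore $\max(\nu_p(q_\kappa),\nu_p(q_{\kappa'}))\ge\beta_p$ for every pair of indices. So at least $K$ of the $K+1$ indices have $\nu_p(q_\kappa)\ge\beta_p$.

Multiplying over the primes that divide $Q$, we get

$$\prod_{\kappa=0}^Kq_\kappa\ge\big(Q^{L+2}/\Pi\big)^K.$$

Hence some $\kappa$ has

$$\log q_\kappa\ge\frac K{K+1}\big((L+2)\log Q-\log\Pi\big)\ge\tfrac12n^2\log n-O(n^2).$$

For $\tau=\tau_\kappa$ we have $C(x)\ge q_\kappa$. ∎

*Proof of Theorem 2.* Take $G$ from Lemma 4 and $\tau$ from Lemma 7. Lemma 6 gives the uniqueness of the NE and Item 1, and Lemma 7 gives the bound on $C(x)$. The definitions of $y$ and $z$, together with Lemma 2, give $C(y),C(z)\le C(\eta)\le n^{n/2}$.

It remains to pad this $m\times(m-1)\times2$ game to size $n\times n\times2$. We first check that, against every profile of the others, players 1 and 2 each have an action that pays 1.

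- Every column of $G$ contains a 1, because $G$ is nonsingular.
- Every row of $G$ contains a 0 outside column $*$. To see this, choose a column $j$ with $\eta_j\ge1/m>t$. We have $v<1$ because $G\ne J$, so column $j$ contains a 0. Hence $v\le1-\eta_j<1-t$. A row with no 0 outside column $*$ would give $v\ge1-t$.

Now add dummy actions for players 1 and 2. A dummy pays its owner 0, and counts as a fixed original action in the payoffs of the other players. Each dummy is strictly dominated by the uniform mixture of the original actions, so no CE uses it. Every CE of the padded game is therefore a CE of $\Gamma(G,\tau)$, and all the conclusions carry over. ∎

**Corollary 1.** *For every rational CE $\mu$ of $\Gamma_n$, the binary representations of the numerators $C(\mu)\mu(s)$ occupy at least $(\frac12-o(1))n^4\log n$ bits in total. Every binary $n\times n\times2$ game has a CE whose numerators occupy at most $(2+o(1))n^4\log n$ bits.*

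*Proof.* If a row $a$ of $G$ is the image of another row under $\tau$, then (4) and admissibility give $x_a\ge\rho_a-t>0$. Otherwise $x^\tau_a\le x_a$, and (4) gives $x_a\ge\rho_a$. In both cases Lemma 2 yields $x_a\ge n^{-n}$.

So $\mu(a,b,0)=x_a\eta_b\ge n^{-3n/2}$ for $m(m-1)=(1-o(1))n^2$ pairs $(a,b)$. Each corresponding numerator is at least $C(x)n^{-3n/2}$, and so has at least $(\frac12-o(1))n^2\log n$ bits.

For the upper bound, Item 3 of Theorem 1 gives a CE whose $2n^2$ numerators are each at most $(2n)^{n^2}$. ∎

### 5.3 $2^{\Omega(kn^2\log n)}$ Lower Bound

We let disjoint triples of players play separate games of the form (1). Games played side by side also appear in [BBP13, OR25]. Identical copies would not help here, because the mediator could reuse one sample for all of them. We need many games whose denominators are nearly coprime.

Let $F$ be given by Lemma 3 with parameter $\lfloor n/2\rfloor$. Put $L=\lfloor n/3\rfloor$ and $r=\lfloor n^{1/3}/2\rfloor$. For a prime $p$, let $N_p=J-I$ have order $p+1$. This matrix is completely mixed, with $N_p^{-1}\mathbf 1=\frac1p\mathbf 1$ and $W(N_p)=1+\frac1p$.

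Let $\mathcal E$ consist of the block-diagonal sums that contain $c_p$ copies of $N_p$ for each prime $p\le r$, where $0\le c_p<p$. The empty sum is allowed and has $W=0$. By Chebyshev's estimates, the size of $\mathcal E$ is

$$d=\prod_{p\le r}p=2^{\Theta(r)}.$$

For $E\in\mathcal E$ define

$$G_E=F\oplus N_2\oplus I_{L+1}\oplus E,\qquad\phi_E=2W(G_E)-1,$$

and let $Q_E$ be the numerator of $\phi_E$. The order of $E$ is at most $r^3\le n/8$, so $G_E$ has order at most $n$ when $n$ is large. The following lemma is proved in Appendix C.

**Lemma 8.** $\log\operatorname{lcm}\{Q_E:E\in\mathcal E\}\ge d\,\big(\tfrac n4\log n-O(n)\big)$.

*Proof of Theorem 3.* Fix $E$ and write $W=W(G_E)$. Choose the column $*$ in the displayed block $N_2$, so that $t=1/(2W)<\frac12$. The rows $a_1,\dots,a_{L+1}$ of the identity block have $\rho_{a_l}=1/W>t$. Let $\tau$ send $a_l$ to $a_{l+1}$ for $l\le L$ and fix all other rows. This map is admissible.

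By Lemma 6, player 1's marginal in every CE of $\Gamma_E=\Gamma(G_E,\tau)$ satisfies

$$\phi_Ex_{a_1}=2,\qquad\phi_Ex_{a_l}+x_{a_{l-1}}=2\quad(2\le l\le L).$$

Therefore

$$\frac{x_{a_L}}2=\sum_{l=1}^L(-1)^{l-1}\phi_E^{-l}.\tag{7}$$

For each prime dividing $Q_E$, the last term of this sum has strictly the smallest valuation. So the denominator of (7) is exactly $Q_E^L$.

Let $K=\lfloor k/3\rfloor$. For large $n$ we have $K\le2^{n^{1/4}}\le d$. Split $\mathcal E$ into at most $2d/K$ groups of size at most $K$. The least common multiple over $\mathcal E$ is at most the product of those over the groups. By Lemma 8, some group $\mathcal E'$ therefore has

$$\Lambda=\operatorname{lcm}\{Q_E:E\in\mathcal E'\}\ge2^{\Omega(kn\log n)}.$$

Let disjoint triples of players play the games $\Gamma_E$ for $E\in\mathcal E'$, and give each remaining player a single action. Let $\mu$ be a rational CE of the combined game. Its marginal on each triple is a CE of that triple's game. By (7), $Q_E^L$ divides $2C(\mu)$ for every $E\in\mathcal E'$. Hence $2C(\mu)\ge\Lambda^L\ge2^{\Omega(kn^2\log n)}$. ∎

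## A Omitted Proofs in Section 4

*Proof of Lemma 1.* Take a vertex $\sigma$ of the polytope of distributions with $M\sigma\ge0$. On its support, $\sigma$ is the unique solution of $\mathbf 1^T\sigma=1$ together with the constraints of $M$ that are tight at $\sigma$. Extend $\mathbf 1^T$ to a row basis $M'$ of this system. By Cramer's rule, $(\det M')\sigma$ is an integer vector. ∎

*Proof of Lemma 2.* Fix a column $j_0$. The vector $\rho$ is the unique solution of the square system

$$\sum_a\rho_a=1,\qquad\sum_a\rho_a(G_{a,j}-G_{a,j_0})=0\quad(j\ne j_0).\tag{8}$$

Its coefficients lie in $\{-1,0,1\}$. Cramer's rule and Hadamard's inequality give $C(\rho)\le m^{m/2}$. The argument for $\eta$ is symmetric. ∎

*Proof of Lemma 3.* Let $A$ be the matrix of Alon and Vũ, and let $\chi$ be the largest absolute value of an entry of $A^{-1}$. Changing the sign of a row or column of $A$ changes the sign of a column or row of $A^{-1}$. Following [HIPT12, Section 3.1], choose these signs to maximize $\omega=\mathbf 1^TA^{-1}\mathbf 1$.

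By maximality, all row and column sums of $A^{-1}$ are nonnegative. Also $\omega\ge\chi$, because one could first make the row containing the largest entry nonnegative, and then make every other row sum nonnegative.

The distributions $A^{-1}\mathbf 1/\omega$ and $\mathbf 1^TA^{-1}/\omega$ give payoff $1/\omega$ against every pure reply in $A$. So the binary matrix $(J-A)/2$ has value $f=\frac12-\varepsilon$, where $\varepsilon=1/(2\omega)\le n^{-n/2}2^{O(n)}$. For large $n$ we have $f>0$.

Let $F$ be a minimal submatrix of $(J-A)/2$ with value $f$. Every optimal strategy of $F$ has full support, since an unused row or column could be deleted without changing the value. By complementary slackness, optimal strategies $\rho_F,\eta_F$ satisfy $\rho_F^TF=f\mathbf 1^T$ and $F\eta_F=f\mathbf 1$.

The remaining step goes back to Kaplansky [Kap45]. Suppose that $Fw=0$ with $w\ne0$. Multiplying by $\rho_F^T$ gives $\mathbf 1^Tw=0$. Moving $\eta_F$ in direction $w$ then reaches an optimal strategy with a zero entry, a contradiction. So the columns of $F$ are independent, and likewise its rows. Hence $F$ is square and completely mixed. ∎

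*Proof of Lemma 4.* Apply Lemma 3 with parameter $n-4$. This gives $F$, with value $f=\frac12-\varepsilon$ and optimal strategies $\rho_F,\eta_F$. Put

$$G=\begin{pmatrix}
\mathbf 1&F&\mathbf 1&\mathbf 0&\mathbf 0\\
0&\mathbf 1^T&0&0&0\\
1&\mathbf 0^T&0&1&1\\
0&\mathbf 0^T&1&0&1\\
0&\mathbf 0^T&1&1&0
\end{pmatrix}.$$

To see that $G$ is nonsingular, let $(w_0,w,w_2,w_3,w_4)$ lie in its kernel. The second block row gives $\mathbf 1^Tw=0$. Multiplying the first block row by $\rho_F^T$ then gives $w_0+w_2=0$, so $Fw=0$ and $w=0$. The last two rows give $w_3=w_4=-w_2$, and the remaining row gives $3w_2=0$.

Consider the positive vectors

$$(\rho_F,\ 3-f,\ 2,\ 1,\ 1)\qquad\text{and}\qquad(1-2f,\ 3\eta_F,\ 2-f,\ 1+f,\ 1+f).$$

Multiplying $G$ by the first on the left, or by the second on the right, gives the constant vector with entries 3. Both vectors have sum $8-f$. So $G$ is completely mixed, with value $v=3/(8-f)<1$, and its first column has probability $2\varepsilon/(8-f)\le\varepsilon$.

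Let $t$ be the smallest entry in $\rho$ and $\eta$ together. Then $t\le\varepsilon\le n^{-n/2}2^{O(n)}$. If $t$ occurs only in $\rho$, replace $G$ by $J-G^T$. This matrix satisfies (3) with $\rho$ and $\eta$ exchanged and with value $1-v$. It is nonsingular: if $(J-G^T)w=0$, then multiplying by $\eta^T$ gives $\mathbf 1^Tw=0$, and hence $G^Tw=0$. So we may assume that $t=\eta_*$ for some column $*$, and that $\rho_a\ge t$ for all $a$.

Let $m$ be the order of $G$, and let $h$ be the number of rows with $\rho_a>t$. If $h=m$, Lemma 2 gives $1/t\le n^{h/2}$.

If $h<m$, merge the $m-h$ unknowns of (8) that equal $t$ into one unknown, by adding their coefficient columns. The new system has full column rank $h+1$. One of its columns has entries of absolute value at most $n$, and the others have entries in $\{-1,0,1\}$. Choose $h+1$ independent equations. Cramer's rule and Hadamard's inequality give $1/t\le n(h+1)^{(h+1)/2}$.

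In both cases $1/t\le n^{(h+3)/2}$. Since $\log(1/t)\ge\frac n2\log n-O(n)$, we conclude that $h\ge n-O(n/\log n)$. ∎

## B Proof of Theorem 1

*Items 1 and 3.* Let $n_i=|S_i|$, and apply Lemma 1 to the constraints (2). The matrix $M'$ has order at most $1+\sum_in_i(n_i-1)$ and entries in $\{-1,0,1\}$. A profile appears in only $n_i-1$ constraints of player $i$, so each column has at most $1+\sum_i(n_i-1)$ nonzero entries. Hadamard's inequality gives

$$C_{\rm CE}(\Gamma)\le\Big(1+\sum_i(n_i-1)\Big)^{\frac12\left(1+\sum_in_i(n_i-1)\right)}.$$

This is at most $(kn)^{kn^2/2}$. For an $n\times n\times2$ game it equals $(2n)^{n^2-n+3/2}\le(2n)^{n^2}$. For CCEs the matrix $M'$ has order at most $kn+1$ and entries in $\{-1,0,1\}$, which gives the remaining bound.

*Item 2.* Let $(x,y)$ be a NE. A pair $(x',y)$ is a NE exactly when $x'$ is a distribution on the best responses to $y$ that satisfies player 2's best-response inequalities. These inequalities have coefficients in $\{-1,0,1\}$. By Lemma 1 we can choose $C(x')\le n^{n/2}$. Keeping $x'$ fixed, replace $y$ in the same way. The resulting product distribution is a CE of complexity at most $n^n$.

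*Item 4.* Apply Lemma 1 to distributions on the best responses to $(y,z)$, subject to the best-response inequalities of players 2 and 3. After scaling, player 2's inequalities have integer coefficients of absolute value at most $C(z)$. Player 3's have integer coefficients of absolute value at most $C(y)$, and they agree up to sign, so $M'$ contains at most one of them. The matrix $M'$ has order at most $n$ and one row of ones. Hadamard's inequality gives $|\det M'|\le n^{n/2}C(y)C(z)^{n-1}$. ∎

## C Omitted Proofs in Section 5.3

*Proof of Lemma 8.* We adapt a standard argument for arithmetic progressions (compare [Far07]). Write

$$\phi_E=\frac UV+\frac{e_E}d,\qquad\text{where}\quad\frac UV=2W(F)+2L+4\quad\text{and}\quad e_E=2d\,W(E),$$

with $U/V$ in lowest terms. The numbers $e_E$ are integers in $[0,H]$, where $H=2dr^2$. They are distinct, because the sums $\sum_pc_p/p$ are distinct modulo 1.

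We first show that each $Q_E$ is large. The value of $F$ is $\frac12-\varepsilon$ with $0<\varepsilon\le n^{-n/4}2^{O(n)}$. For large $n$, the number $2W(F)=4/(1-2\varepsilon)$ exceeds 4 by a positive amount that is at most $9\varepsilon$. Hence $U\ge V\ge1/(9\varepsilon)$.

Now $\phi_E=(Ud+Ve_E)/(Vd)$. A common divisor of $Ud+Ve_E$ and $Vd$ divides both $Ud^2$ and $Vd^2$, so it divides $d^2$. Thus $Q_E\ge U/d$, and

$$\log Q_E\ge\tfrac n4\log n-O(n).$$

We next bound the shared factors. Fix a prime $p$, and choose $E'$ to maximize $\nu_p(Q_{E'})$. If $E\ne E'$ and $j=\nu_p(Q_E)>0$, then both $\phi_E$ and $\phi_{E'}$ have valuation at least $j$. So $p^j$ divides $d(\phi_E-\phi_{E'})=e_E-e_{E'}$. Since the $e_E$ are distinct,

$$\sum_{E\ne E'}\nu_p(Q_E)\le\nu_p\big(e_{E'}!\,(H-e_{E'})!\big)\le\nu_p(H!).$$

It follows that $\operatorname{lcm}_EQ_E\ge\big(\prod_EQ_E\big)/H!$. Finally, $\log H!\le H\log H=O(dr^3)=O(dn)$. ∎

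## D Special Cases

### D.1 Coarse Correlated Equilibria

We divide each side of a zero-sum game among a chain of agents. Each agent is paid as if all earlier agents on her side had passed, as in the counterfactual decomposition of regret [ZJBP07].

*Proof of Theorem 4.* Put $N=\lfloor k/2\rfloor(n-1)\ge kn/6$, and take $G$ from Lemma 4 with parameter $N$. Partition its rows into nonempty groups $X_1,\dots,X_K$ of size at most $n-1$, where $K\le\lfloor k/2\rfloor$.

Row agent $g$ either picks a row in $X_g$ or, if $g<K$, passes. Let $a_g$ be the row picked by the first agent among $g,\dots,K$ who does not pass. Define $K$ column agents and columns $b_g$ in the same way. Row agent $g$ receives $G_{a_g,b_1}$, and column agent $g$ receives $1-G_{a_1,b_g}$. Each remaining player has a single action.

Let $\mu$ be a CCE. The deviations of row agent $g$ give

$$\mathbb E\,G_{a_g,b_1}\ge\mathbb E\,G_{a,b_1}\quad(a\in X_g),\qquad\mathbb E\,G_{a_g,b_1}\ge\mathbb E\,G_{a_{g+1},b_1}\quad(g<K).$$

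Chaining these inequalities, and doing the same for the column agents, we get

$$\max_a\mathbb E\,G_{a,b_1}\le\mathbb E\,G_{a_1,b_1}\le\min_b\mathbb E\,G_{a_1,b}\le v.$$

So the distribution $\eta'$ of $b_1$ satisfies $G\eta'\le v\mathbf 1$. Since $\rho^TG\eta'=v$ and $\rho$ has full support, equality holds in every row, and $\eta'=\eta$. The event $b_1=*$ therefore has probability $t$. Hence $C(\mu)\ge1/t\ge N^{N/2}2^{-O(N)}$. ∎

### D.2 Two-Action Games

When every player has at most two actions, CEs and CCEs coincide. The proof above with $n=2$, together with Theorem 1, shows that the largest value of $C_{\rm CE}$ over binary $k$-player games of this kind lies between $k^{(1/4-o(1))k}$ and $k^{(1+o(1))k}$.
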